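# Bench-fallback: competing with the best adaptive synthesis campaign of bounded length and width

Claude

*Autonomous unpublished manuscript*

## Abstract

A reaction graph can contain a working synthesis with near certainty and still require exponentially many experiments to find one. We study *campaigns*, which try reactions one at a time and adapt to the results. Let OPT be the highest success probability of a campaign with $B$ experiments, each of which completes a plan with at most $\ell$ reactions and $w$ parallel branches. On any AND/OR graph with $n$ reactions, our algorithm succeeds with probability at least $\mathrm{OPT}-\varepsilon$ using $O(\ell B^w(1+\Gamma)/\varepsilon^2)$ experiments and $n^{O(\ell)}$ computation. We assume that outcomes are independent given a latent variable whose posterior can be sampled, and $\Gamma$ bounds the information that experiments reveal about this variable. For acyclic graphs of depth $D$ with only linear plans, and any integer $a\ge1$, we obtain $O(D(3B)^a(1+\Gamma)/\varepsilon^2)$ experiments and $n^{O(aD^{1/a})}$ computation. Polynomial-time planners cannot avoid a factor $\Omega(\ell)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the planted dense subhypergraph conjecture, they also cannot avoid $B^{\Omega(w)}$.

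## 1 Introduction

Retrosynthesis algorithms propose ways to make a molecule from purchasable ones (Segler et al., 2018; Chen et al., 2020). The proposed reactions may fail. Tripp et al. (2024) therefore modelled feasibility as a stochastic process and scored a search graph by its *successful synthesis probability* (SSP), the chance that it contains a working plan. They also identified a weakness of this score: a chemist can afford only a limited number of attempts.

This weakness can be severe. Suppose that reactions work independently with probability $1/2$, and compare two graphs. The first has $3\cdot2^\ell$ disjoint routes of $\ell$ steps. The second has one route of $\ell+1$ steps, with $\lceil\log_2(10\ell+10)\rceil$ alternative reactions for each step. Both have SSP at least $0.9$. The second attains this with $O(\ell\log\ell)$ experiments, whereas the first needs $2^{\ell-1}$ experiments even to reach probability $1/2$. Given the union of the two graphs, a chemist who always pursues the most probable remaining plan works through the first one.

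In this paper we ask how many experiments an efficient algorithm needs in order to match the best adaptive use of $B$ experiments. Section 3 formulates the question and gives two conditional lower bounds. Section 4 presents an algorithm, *bench-fallback*, which allows cycles, shared intermediates, convergent plans and correlated outcomes.

For fixed plan length, accuracy and information $\Gamma$, the answer is governed by the number $w$ of parallel branches. Linear syntheses need only $O(\ell B)$ experiments, however large the graph. Convergent syntheses need $B^{\Theta(w)}$, where the lower bound assumes the planted dense subhypergraph conjecture. To our knowledge, these are the first guarantees relative to the optimal adaptive campaign on general reaction graphs.

## 2 Background: reaction graphs with uncertain feasibility

A *reaction graph* has a set $\mathcal R$ of $n\ge2$ reactions, each with one product and a bounded number of reactants. We are given the graph, an inventory of buyable molecules, and a target $m_\star$ outside the inventory. A *feasibility model* is a distribution over functions $f:\mathcal R\to\{0,1\}$. SSP is the probability that the reactions with $f(r)=1$ suffice to make $m_\star$.

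We call a graph *linear* if every reaction has at most one reactant outside the inventory. Each reaction is then an edge from that reactant to its product. If there is no such reactant, the edge starts at a special source vertex. We discard vertices which the source cannot reach. The *depth* of an acyclic linear graph is the number of edges on its longest path.

## 3 Reformulating synthesis with a budget of experiments

### 3.1 Campaigns, length and width

A *campaign* starts with the inventory in hand. In one *experiment* it tries a reaction $r$ whose reactants are in hand and observes $f(r)$. If $f(r)=1$, the product is in hand from then on. Repeating a reaction gives the same result. The campaign *succeeds* if it makes $m_\star$.

The *support* of an experiment is the plan that it completes. It consists of the experiment itself, together with the supports of the experiments which first made its non-inventory reactants. Write $r'\preceq r$ if $r'$ is in the support of $r$. The *width* of a set of experiments is the size of its largest antichain in this order. Linear plans have width one. The width of a tree-shaped plan is the number of its reactions which use only bought molecules.

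A *$(B,\ell,w)$-campaign* performs, for every $f$, at most $B$ experiments, each with a support of size at most $\ell$ and width at most $w$. We write $\mathrm{OPT}(B,\ell,w)$ for the highest success probability of such a campaign. The maximum is attained by a deterministic campaign without repetitions. This campaign may interleave many plans, and it may run experiments purely to learn. With the restrictions removed, its success probability is the SSP.

### 3.2 How much is there to learn?

We represent the feasibility model by a latent variable $\theta$. Given $\theta$, the values $f(r)$ are independent with means $p_\theta(r)$. Every model has such a representation, since one can take $\theta=f$. We assume a sampler which draws $p_\theta$ from the posterior given the outcomes observed so far. Running times in Section 4 count arithmetic operations and sampler calls.

Let $\Gamma_T$ be the largest mutual information, in nats, between $\theta$ and the outcomes of a deterministic campaign with at most $T$ experiments. Since $\Gamma_T\le I(\theta;f)$, we have the following bounds.

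| Feasibility model | Bound on $\Gamma_T$ |
|---|---|
| Independent reactions | $0$ |
| Mixture of $J$ independent models | $\ln J$ |
| Thresholded Gaussian process of rank $d$ | $d\ln(n+1)$ |
| The same with variances at most $1$, plus independent Gaussian noise of variance $\sigma^2$ | $\frac d2\ln(1+\frac{n}{d\sigma^2})$ |

The third row counts the cells of a hyperplane arrangement. The fourth is the Gaussian log-determinant bound.

### 3.3 Two obstacles to efficient planning

A *planner* is a randomized algorithm which reads an instance and conducts a campaign. We say that it *matches* $(B,\ell,w)$ with $T$ experiments if it uses at most $T$ experiments and succeeds with probability at least $0.1$ whenever $\mathrm{OPT}(B,\ell,w)\ge0.9$. Even this weak goal requires extra experiments.

**Theorem 3.1.** *There is a constant $c>0$ such that the following holds for every fixed $\ell\ge4$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No polynomial-time planner matches $(B,\ell,1)$ with $c\ell B$ experiments for all $B$, even on acyclic linear graphs with independent reactions.*

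The second obstacle rests on an average-case assumption. Dhawan et al. (2023, Theorem 2.2) prove its analogue for polynomial tests of degree $N^{o(1)}$.

**Conjecture 3.2 (planted dense subhypergraph).** *Fix $w\ge2$, $0<\gamma<1/2$ and $0<\alpha_1<\alpha_0<w-1$ with $\alpha_1>\gamma\alpha_0$. No randomized polynomial-time test distinguishes the following $w$-uniform hypergraphs on $N$ vertices with error $o(1)$.*

- *Null: each hyperedge is present independently with probability $N^{-\alpha_0}$.*
- *Planted: each vertex joins a set $Z$ independently with probability $N^{\gamma-1}$, and the probability of the hyperedges inside $Z$ is raised to $N^{-\alpha_1}$.*

**Theorem 3.3.** *Assume Conjecture 3.2 and fix an even $w\ge14$. No polynomial-time planner matches $(B,2w-1,w)$ with $B^{w/4-2}$ experiments for all $B$, even on acyclic graphs with independent reactions of at most two reactants.*

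Both theorems are proved in Appendix D.

## 4 Bench-fallback: an algorithm for adaptive campaigns

### 4.1 Ingredients for independent reactions

In this subsection $f$ has a product law $p$. Observing $f(r)$ replaces $p(r)$ by $0$ or $1$, so the conditional law is again a product law.

**Rewards.** An *item* is a pair $(r,x)$ of a reaction and an outcome. A *reward* is a monotone submodular function $F$ from sets of items to $[0,1]$. If $S$ has already been collected, the *gain* from collecting $A$ is $F_S(A)=F(S\cup A)-F(S)$. Making the target is one such reward. We will later also reward informative experiments.

**Positions.** At a *position* $u$, the reactions in a set $N(u)$ can be tried. A success of $r\in N(u)$ leads to a position $u\cdot r$. The *depth* of $u$ is the largest number of successive moves from it. We use two systems of positions.

- In the *plan system*, a position is a list of at most $\ell$ distinct reactions in an executable order. If the list is shorter than $\ell$, then $N(u)$ contains every reaction that can be appended. Otherwise $N(u)$ is empty. We start at the empty list.
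- In the *molecule system* of an acyclic linear graph, a position is a vertex and $N(u)$ contains its outgoing edges. We start at the source.

**Blind strategies.** We would like to split the optimal campaign into smaller campaigns and recurse. However, its parts share reactions and respond to each other's outcomes. The following class of strategies is closed under this splitting.

A *blind strategy* $\pi$ from $u$ starts with one token at $u$. In each step it picks a reaction $r$ that it has not picked before, and a set $U$ of tokens whose positions allow $r$. It pays one unit for each token in $U$ and then sees $f(r)$. If $U$ is nonempty, it collects $(r,f(r))$. If $f(r)=1$, each token in $U$ stays at its position $v$ and creates a child token at $v\cdot r$.

We allow private randomness and $U=\emptyset$. Thus the strategy may inspect any reaction for free, but can never use that reaction afterwards. We write $A_\pi$ for the collected items and $|\pi|$ for the total payment.

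**Lemma 4.1.** *For every $(B,\ell,w)$-campaign, there is a blind strategy in the plan system which collects exactly the items that the campaign observes and has $|\pi|\le B^w$. On an acyclic linear graph, there is also such a strategy in the molecule system with $|\pi|\le B$.*

**Solvers.** A *solver* at $u$ receives $p$, $F$, $S$ and a price $\lambda$. It tries reactions and collects some of the items it observes. Its *profit* is its gain minus $\lambda$ times its number of tries, counting repetitions. All prices will be at least a fixed $\lambda_0\in(0,1]$. A solver is *$(\beta,\Lambda)$-competitive* if, for all inputs and all blind strategies $\pi$ from $u$,

$$\mathbb E[\text{profit}]\ \ge\ \mathbb E\big[\beta F_S(A_\pi)-\Lambda\lambda|\pi|\big].\tag{1}$$

Taking $\pi$ to do nothing shows that the expected profit is nonnegative.

**Lemma 4.2 (repetition).** *Suppose that a solver is $(\beta,\Lambda)$-competitive with $0<\beta<1$. Call it $M$ times, updating $p$ and $S$, with price $\lambda(1-\beta)^{i-M}$ in call $i$. The resulting solver is $(1-(1-\beta)^M,\,M\Lambda)$-competitive. This also holds if both guarantees are restricted to strategies with $|\pi|\le B$.*

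**Assessment.** The solvers decide what to do by simulation. Put $\eta=\lambda_0/3$. For a routine $R$ at price $\lambda$, let $R^\circ$ be $R$ stopped before it exceeds $1/(\eta\lambda)$ tries. To *assess* $R$, estimate the expected profit of $R^\circ$ to within $\eta$, and return $v=\max(0,\text{estimate}-\eta)$.

The next two lemmas concern *ideal* solvers, in which any estimate with error greater than $\eta$ is replaced by the exact expectation. Appendix C.3 accounts for the difference from the implemented solvers.

The basic solver at a position $u$ repeats the following step $n$ times, with the prices of Lemma 4.2.

1. Pick a reaction $r$ uniformly from $\mathcal R$. If $r\notin N(u)$, do nothing.
2. Assess the routine $R_r$: "try $r$, collect the result, and on success run the solver at $u\cdot r$".
3. Run $R_r^\circ$ if the assessment is positive.

**Lemma 4.3.** *At positions of depth at most $j$, the basic solver is $(1/(j+1),\,2)$-competitive.*

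Its simulations are nested $j$ deep. In the molecule system we can reduce this nesting by treating a whole block of levels as one move.

**Lemma 4.4.** *Let $a,s\ge1$ be integers, and consider an acyclic linear graph of depth at most $s^a$. There is a solver at the source, with recursion depth $O(as)$, which is $\big(1/(s+1),\,3((s+1)B)^{a-1}\big)$-competitive against strategies with $|\pi|\le B$.*

Lemmas 4.1–4.3 are proved in Appendix A, and Lemma 4.4 in Appendix B.

Repeat the two solvers $\ell+1$ and $s+1$ times respectively. By Lemmas 4.1 and 4.2, we obtain a *full solver* which satisfies

$$\mathbb E[\text{profit}]\ \ge\ \max\big(0,\ \tfrac12\mathbb E F_S(A)-\lambda W\big),\tag{2}$$

where $A$ is the set of items observed by any benchmark campaign. Here $W=2(\ell+1)B^w$ in the plan system and $W=3((s+1)B)^a$ in the molecule system.

### 4.2 The full algorithm for correlated reactions

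Bench-fallback plans against an independent model made of posterior medians. It rewards both making the target and trying reactions on which this model may be wrong. To measure disagreement, for probability vectors $p,q$ and a set $Q$ of reactions we define

$$b(x,y)=\sqrt{xy}+\sqrt{(1-x)(1-y)},\qquad \phi(p,q,Q)=\prod_{r\in Q}b(p(r),q(r)).$$

**Algorithm 1 (bench-fallback).** The inputs are a budget $T$, an accuracy $\varepsilon\in(0,1)$, and a full solver with parameter $W$.

If $T\ge n$, try every reaction that becomes available. Otherwise put $\kappa=\varepsilon/1000$ and $\lambda=\lambda_0=\kappa/W$. Run up to $\lfloor T\lambda/2\rfloor$ phases as follows, stopping after a phase which makes the target.

1. Draw two independent batches of posterior samples $p_\theta$. In every sample, set the entries of previously tried reactions to their observed outcomes.
2. Let $\bar p$ be the coordinatewise median of the first batch.
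3. Put $F(A)=1$ if $A$ contains a successful reaction producing $m_\star$. Otherwise let $F(A)$ be the average, over the second batch, of
$$1-\prod_{(r,x)\in A}b(p_\theta(r),\bar p(r)).$$
4. Run the full solver with inputs $(\bar p,F,\emptyset,\lambda)$, performing its tries in the laboratory. Stop it before it exceeds $2/\lambda$ tries.

The function $F$ is an average of functions $1-\prod_{i\in A}c_i$ with $c_i\in[0,1]$, so it is a reward. The batch sizes are given in Appendix C.2.

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. Consider any reaction graph, and any feasibility model with a posterior sampler as in Section 3.2. If*

$$T\ \ge\ C\,\ell B^w(1+\Gamma_T)/\varepsilon^2,$$

*then bench-fallback in the plan system uses at most $T$ experiments, runs in time $n^{O(\ell)}$, and succeeds with probability at least $\mathrm{OPT}(B,\ell,w)-\varepsilon$.*

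**Theorem 4.6.** *Suppose in addition that the graph is linear and acyclic, with depth $D$. Let $a\ge1$ be an integer and put $s=\lceil D^{1/a}\rceil$. If*

$$T\ \ge\ C\,D(3B)^a(1+\Gamma_T)/\varepsilon^2,$$

*then bench-fallback in the molecule system uses at most $T$ experiments and runs in time $n^{O(aD^{1/a})}$. Its success probability is at least that of the best $B$-experiment campaign minus $\varepsilon$.*

The proofs are in Appendix C. For fixed $a\ge2$, Theorem 4.6 has polynomial overhead in experiments and a running-time exponent sublinear in $D$. For $a$ about $\log_2D$, both the time and the overhead are quasi-polynomial.

## 5 Related Work

Tripp et al. (2024) introduced SSP and the retro-fallback algorithm, which decides which molecules to expand in a search graph. Our problem begins once that graph has been built.

Linear campaigns are an instance of local routing in a faulty network (Angel et al., 2005). They are related to the Canadian traveller problem (Papadimitriou and Yannakakis, 1991) and to Pandora's box with order constraints (Boodaghians et al., 2020). Greiner et al. (2006) study the evaluation of AND/OR trees. The adaptivity-gap theorems of Gupta, Nagarajan and Singla (2017) concern constraints which do not depend on outcomes, whereas here each success determines what can be tried next. Recent work treats certification with correlated variables (Ghuge et al., 2026) and regret for repeated attempts at unreliable paths (Sharon and Zhang, 2026).

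Several of our techniques have clear predecessors. The additive loss per level comes from recursive greedy algorithms for deterministic networks (Charikar et al., 1999; Chekuri and Pál, 2005). The changing prices and the random choice of a candidate come from distorted greedy (Harshaw et al., 2019; Feldman, 2021). Our additions are blind strategies, which carry this analysis over to adaptive benchmarks with shared reactions, together with the width reduction and the block solver.

Planning against a majority outcome, so that one either progresses or learns, appears for explicit scenario distributions in Gupta, Nagarajan and Ravi (2017) and Lim et al. (2017). Charging mistakes to mutual information follows Russo and Van Roy (2016). Lemma C.1 is a version of known comparisons between Hellinger distance and its sequential counterpart (Jacod and Shiryaev, 2003; Jayram, 2009).

Theorem 3.1 adapts the recursive use of covering instances by Halperin and Krauthgamer (2003) and Krishnaswamy and Sviridenko (2012). Conjecture 3.2 belongs to the log-density framework of Bhaskara et al. (2010).

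## 6 Discussion, Limitations, and Future Work

For plans of fixed length and bounded $\Gamma_T$, the size of a reaction graph, its cycles and its shared intermediates do not prevent competitive planning. The number of parallel branches sets the exponent of the budget, up to a constant factor and subject to Conjecture 3.2.

The results are theoretical. The constant $C$ is very large, and we have not implemented the nested simulations. The model assumes a known inventory and unlimited quantities of each intermediate. Our guarantees are useful only when $\Gamma_T$ grows slowly, which we have not established for the Jaccard-kernel model of Tripp et al. (2024).

We leave open the exact exponent between $w/4-2$ and $w$, and whether linear dependence on $\Gamma_T$ is necessary. We also do not know whether polynomial time and polynomial overhead can be achieved together for linear plans of unbounded length.

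# Appendix

## A Proofs for the basic solver

### A.1 Proof of Lemma 4.1

Omit any repeated experiments. Call a set of experiments *small* if it is downward closed under $\preceq$, has size at most $\ell$, and has width at most $w$. We maintain one token for each small set of successful experiments. Its position is the listing of that set in time order.

When the campaign tries $r$, let $U$ contain the tokens of those sets $X$ for which $X\cup\{r\}$ is small. Removing the latest experiment from a small set leaves a small set, so this maintains the required tokens. The support of $r$ is small, so $U$ is nonempty.

A downward closed set is determined by its maximal elements. For $X\cup\{r\}$, these are $r$ and at most $w-1$ earlier experiments. Hence

$$|U|\le\sum_{i<w}\binom{B-1}{i}\le B^{w-1},$$

and the total payment is at most $B^w$. In the molecule system, use one token at the tail of each tried edge. ∎

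### A.2 Proof of Lemma 4.2

Run $\pi$ on the same $f$ as the solver, with independent private randomness. Put $q=\mathbb EF_S(A_\pi)$ and $z=\mathbb E|\pi|$. Let $S_i$ be the collected set after call $i$, let $G_i=\mathbb E[F(S_i)-F(S)]$, and let $c_i$ be the expected number of tries in call $i$. Write $t_i=(1-\beta)^{M-i}$.

Condition on everything that the solver has seen before call $i$. Then $f$ has the updated product law, and $\pi$ is still a blind strategy. We can therefore apply (1) under this law, at price $\lambda/t_i$. Monotonicity gives

$$F_{S_{i-1}}(A_\pi)\ge F_S(A_\pi)-\big(F(S_{i-1})-F(S)\big).$$

Taking expectations and multiplying by $t_i$ yields

$$t_i(G_i-G_{i-1})-\lambda c_i\ \ge\ \beta t_i(q-G_{i-1})-\Lambda\lambda z.$$

Since $t_{i-1}=(1-\beta)t_i$, this is

$$t_iG_i-t_{i-1}G_{i-1}-\lambda c_i\ \ge\ (t_i-t_{i-1})q-\Lambda\lambda z.$$

Sum over $i$, using $G_0=0$ and $t_M=1$. ∎

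### A.3 What an assessment guarantees

**Lemma A.1.** *Let $R$ have expected profit $\mu$ at a price $\lambda\ge\lambda_0$. Its ideal assessment satisfies $\max(0,\mu-\lambda)\le v\le1$. If $v>0$, then $R^\circ$ has expected profit at least $v$.*

*Proof.* The bounds $0\le v\le1$ and the last claim follow from the definition. It remains to consider $\mu\ge0$. Gains are at most one, so $R$ then makes at most $1/\lambda$ tries in expectation. By Markov's inequality, it is stopped with probability at most $\eta$. Stopping loses at most one unit of profit. Thus $R^\circ$ has expected profit at least $\mu-\eta$, and $v\ge\mu-3\eta\ge\mu-\lambda$. ∎

### A.4 Proof of Lemma 4.3

We use the following observation here and in Appendix B.

**Restriction.** Fix a history of a blind strategy up to the creation of a token. Continue the strategy, but remove from every set $U$ all tokens other than this token and its descendants. The result is a blind strategy from the token's position. It picks only reactions absent from the fixed history, and conditioning on that history does not change their joint law. Consequently (1) applies to it, with the right side evaluated conditionally on the history.

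We now use induction on $j$. For $j=0$, no blind strategy can collect anything, and the solver does nothing.

For $j\ge1$, fix $\pi$. For $r\in N(u)$, consider the payment for $r$ by the initial token, together with all payments by the resulting child and its descendants. Let $Z_r$ be their number and $A_r$ the items that they collect. If the initial token never pays for $r$, then $Z_r=0$ and $A_r=\emptyset$. We have $\sum_rZ_r=|\pi|$ and $\bigcup_rA_r=A_\pi$.

Let $\mu_r$ be the expected profit of $R_r$. Fix any history $h$ at which the initial token is about to pay for $r$. Given $h$, the outcome $f(r)$ still has mean $p(r)$. The routine $R_r$ pays $\lambda$ and receives the whole gain of the resulting item. On success, restriction and the induction hypothesis apply at $u\cdot r$. Therefore

$$\mu_r\ \ge\ \mathbb E\big[\tfrac1jF_S(A_r)-\lambda-2\lambda(Z_r-1)\ \big|\ h\big].$$

By Lemma A.1, the assessment $v_r$ is at least $\mathbb E[\frac1jF_S(A_r)-2\lambda Z_r\mid h]$. The histories $h$ are mutually exclusive and $v_r\ge0$, so

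$$v_r\ \ge\ \mathbb E\big[\tfrac1jF_S(A_r)-2\lambda Z_r\big].$$

Submodularity gives $\sum_rF_S(A_r)\ge F_S(A_\pi)$. One step has expected profit at least $\frac1n\sum_{r\in N(u)}\mathbb Ev_r$, so it is $(\frac1{jn},\frac2n)$-competitive. Apply Lemma 4.2 with $M=n$, and use

$$1-\big(1-\tfrac1{jn}\big)^n\ge1-e^{-1/j}\ge\tfrac1{j+1}.\qquad∎$$

## B Proof of Lemma 4.4

The *level* of a vertex is the length of the longest path to it from the source. Give each edge the level of its tail. Edge levels lie in $\{0,\dots,s^a-1\}$ and increase strictly along paths. Divide this range into nested blocks, so that a block of order $k$ has $s^k$ consecutive levels. Put

$$m=(s+1)B,\qquad \Lambda_1=2,\qquad \Lambda_k=1+m\Lambda_{k-1}.$$

Since $m\ge2$, we have $\Lambda_k+1\le3m^{k-1}$.

For each block of order $k$ and each starting vertex in it, we construct a $(1/(s+1),\Lambda_k)$-competitive solver. The solver tries only edges of the block. It is compared with blind strategies which pay only for those edges and have $|\pi|\le B$. For $k=1$ we use Lemma 4.3.

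Let $k\ge2$, so that the block consists of $s$ sub-blocks of order $k-1$. We show by induction on $t$ that a start within the last $t$ sub-blocks admits a $(1/(t+1),\Lambda_k)$-competitive solver. The case $t=0$ means a start beyond the block, where nothing can be done.

**The step.** Let $J$ be the sub-block containing the starting vertex.

1. For each item $i=(r,x)$ with $r$ in $J$, define a routine $R_i$. It collects $i$ at no cost. If $x=1$ and the head of $r$ lies beyond $J$, it then runs the solver for $t-1$ from that head.
2. Assess every $R_i$ by simulation, obtaining values $v_i$.
3. Run the solver of order $k-1$ in $J$, with an empty collected set and the reward $F'(A)=\max_{i\in A}v_i$, where $F'(\emptyset)=0$.
4. Among the items that it collected, take one with the largest $v_i$. If this value is positive, run $R_i^\circ$.

Step 3 sees only edges of $J$, while $R_i^\circ$ tries only later edges. Selecting $i$ therefore does not change the expected profit of $R_i^\circ$. By Lemma A.1, the expected profit of the whole step is at least that of step 3 under $F'$.

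**Comparison with $\pi$.** Fix the values $v_i$, which are independent of $f$ and $\pi$. Let $Z_1$ count the payments of $\pi$ in $J$, and let $Z_2$ count its later payments. Let $V$ be the sum of $v_i$ over the $Z_1$ payments, where $i$ is the item collected by the payment.

Every later payment descends from exactly one payment whose edge leaves $J$. For a payment in $J$ with item $i$, let $Z'$ count the later payments assigned to it in this way, and let $A'$ be their items. Condition on the history $h$ just after $i$ is observed. Restriction, the induction on $t$, and Lemma A.1 give

$$v_i\ \ge\ \mathbb E\big[\tfrac1tF_S(\{i\}\cup A')-\Lambda_k\lambda Z'-\lambda\ \big|\ h\big].$$

This also holds when the edge fails or stays in $J$, since then $A'=\emptyset$ and $Z'=0$. Sum over the payments and use submodularity:

$$\mathbb EV\ \ge\ \mathbb E\big[\tfrac1tF_S(A_\pi)-\Lambda_k\lambda Z_2-\lambda Z_1\big].$$

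Now replace all later payments of $\pi$ by free inspections. This gives a blind strategy in $J$ with payment $Z_1$. Its reward under $F'$ is at least $V/B$, because $Z_1\le B$. The guarantee of order $k-1$ bounds the expected profit of the step from below by

$$\frac{\mathbb EV}{m}-\Lambda_{k-1}\lambda\,\mathbb EZ_1\ \ge\ \frac1m\,\mathbb E\big[\tfrac1tF_S(A_\pi)-\Lambda_k\lambda|\pi|\big].$$

The step is thus $(\frac1{tm},\frac{\Lambda_k}m)$-competitive. Lemma 4.2 with $M=m$ completes the induction.

Each recursive call either decreases $t$, or decreases $k$ and resets $t$ to at most $s$. The recursion depth is $O(as)$. ∎

## C Proofs of Theorems 4.5 and 4.6

### C.1 Comparing adaptive experiments

For distributions $P,P'$ on a finite set, write $H(P,P')=1-\sum_x\sqrt{P(x)P'(x)}$. We use three standard facts. The function $\sqrt H$ is a metric. We have $2H(P,P')\le\mathrm{KL}(P\|P')$. Finally, every event $E$ satisfies

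$$P(E)\le2P'(E)+4H(P,P'),\tag{3}$$

because $(\sqrt{P(E)}-\sqrt{P'(E)})^2\le2H(P,P')$.

**Lemma C.1.** *Fix a deterministic campaign, and let $Q$ be the set of reactions that it tries. Let $P,P'$ be the laws of its outcomes under product laws $p,p'$. Put $\psi=\mathbb E_P[1-\phi(p,p',Q)]$. Then*

$$\psi/4\ \le\ H(P,P')\ \le\ 15\psi.$$

*Proof.* Omit repetitions, and pad the campaign with empty steps so that its length is fixed. All expectations are under $P$. Let $b_t=b(p(r),p'(r))$ for the reaction tried at step $t$, with $b_t=1$ for an empty step. Then $b_t$ is known before step $t$, and $\phi=\prod_tb_t$.

Let $Y_t$ be the square root of the likelihood ratio $P'/P$ after $t$ steps, and let $Y$ be its final value. Writing $H=H(P,P')$, we have

$$\mathbb E[Y_t\mid\text{past}]=b_tY_{t-1},\qquad \mathbb EY=1-H,\qquad \mathbb E(1-Y)^2\le2H.$$

For the lower bound, telescope and use that $Y_t$ is a supermartingale:

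$$H=\sum_t\mathbb E[Y_{t-1}(1-b_t)]\ \ge\ \mathbb E\Big[Y\sum_t(1-b_t)\Big]\ \ge\ \mathbb E[Y(1-\phi)].$$

Since $1\le2Y+(1-Y)^2$, it follows that $\psi\le4H$.

For the upper bound, stop just before the first step which would bring the product of the $b_t$ below $1/2$. Let $E$ be the event that this happens, so $P(E)\le2\psi$. Let $\tilde Y,\tilde\phi$ be the stopped values, and put $h=1-\mathbb E\tilde Y$. Then

$$\mathbb E[\tilde Y/\tilde\phi]=1,\qquad \mathbb E(1-\tilde Y)^2\le2h,\qquad \mathbb E(1-\tilde\phi)^2\le\psi/2.$$

By Cauchy–Schwarz,

$$h=\mathbb E\big[\tilde Y(1-\tilde\phi)/\tilde\phi\big]\le2\,\mathbb E[\tilde Y(1-\tilde\phi)]\le2\psi+2\sqrt{h\psi}.$$

Hence $\sqrt h\le(1+\sqrt3)\sqrt\psi$. A second application of Cauchy–Schwarz gives

$$H\le h+\mathbb E[\tilde Y\mathbf 1_E]\le h+2\psi+2\sqrt{h\psi}\le(8+4\sqrt3)\psi\le15\psi.\qquad∎$$

### C.2 Progress in one phase

Condition on the history before a phase. In this subsection $\theta$ has its posterior law, and $p_\theta$ has its observed entries fixed. Call the two batches *good* if the following hold.

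- For each $r$, both $p_\theta(r)\le\bar p(r)$ and $p_\theta(r)\ge\bar p(r)$ have probability at least $1/3$.
- For each $Q\subseteq\mathcal R$, the second-batch average of $\phi(p_\theta,\bar p,Q)$ is within $\kappa$ of its expectation.

By Hoeffding's inequality and a union bound, batches of size $O((n+\log(1/\delta))/\kappa^2)$ are good with probability at least $1-\delta$. In the ideal algorithm, bad batches are replaced by good ones.

Fix an optimal benchmark campaign. Let $q$ be the conditional probability that it succeeds when run from the beginning on the true $f$. Let $z$ be the probability that the phase succeeds. Let $I$ be the mutual information between $\theta$ and the outcomes of the phase, given the phase's private randomness.

**Lemma C.2.** *In the ideal algorithm, $q\le\varepsilon/2+10^6(z+I)$.*

*Proof.* Fix the batches, and write $\bar{\mathbb E}$ for expectation under the product law $\bar p$.

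*The benchmark earns reward under $\bar p$.* Let $A$ be the items that it observes and $Q$ the reactions that it tries. The reward $F(A)$ is at least the indicator of success. It is also at least $\mathbb E_\theta[1-\phi(p_\theta,\bar p,Q)]-\kappa$. Apply (3) and the upper bound of Lemma C.1 for each $\theta$, and average. This gives

$$q\le62\,\bar{\mathbb E}F(A)+60\kappa.$$

*The phase earns comparable reward.* Let $g$ be the expected gain of the full solver under $\bar p$, without the cap in step 4. By (2), we have $g\ge\frac12\bar{\mathbb E}F(A)-\kappa$, and the expected number of tries is at most $g/\lambda$. The cap therefore applies with probability at most $g/2$. The expected gain $g^\circ$ of the capped solver satisfies

$$g^\circ\ \ge\ g/2\ \ge\ q/248-3\kappa/4.\tag{4}$$

*Reward implies success or disagreement.* Fix the solver's private randomness, so that the phase is a deterministic campaign. Until the last step of the proof, $g^\circ$, $z$ and $I$ refer to this campaign. Let $P_\theta$ and $\bar P$ be its outcome laws under $p_\theta$ and $\bar p$, and put $h=\mathbb E_\theta H(P_\theta,\bar P)$. The definition of $F$, the lower bound of Lemma C.1, and (3) give

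$$g^\circ\le\bar P(\text{success})+4h+\kappa\le2z+8h+\kappa.\tag{5}$$

*Disagreement implies information.* Let $\theta'$ be an independent posterior draw. Fix $\theta$ and a set $Q$. Let $Q'$ contain those $r\in Q$ for which $\bar p(r)$ lies weakly between $p_\theta(r)$ and $p_{\theta'}(r)$. Each $r\in Q$ belongs to $Q'$ with probability at least $1/3$.

Write $b_r=b(p_\theta(r),\bar p(r))$. Since $b(x,y)=\cos(\arcsin\sqrt x-\arcsin\sqrt y)$, every $r\in Q'$ has $b(p_\theta(r),p_{\theta'}(r))\le b_r$. Ordering $Q$ arbitrarily, we obtain

$$1-\phi(p_\theta,p_{\theta'},Q)\ \ge\ 1-\prod_{r\in Q'}b_r\ \ge\ \sum_{r\in Q'}(1-b_r)\prod_{r'\in Q,\ r'<r}b_{r'}.$$

The expectation of the right side over $\theta'$ is at least $\frac13(1-\phi(p_\theta,\bar p,Q))$.

Now let $Q$ be the set tried by the phase under $P_\theta$. Using both bounds of Lemma C.1,

$$h\le180\,\mathbb E_{\theta,\theta'}H(P_\theta,P_{\theta'}).$$

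Let $P_*=\mathbb E_\theta P_\theta$. The triangle inequality and the bound by KL divergence give

$$\mathbb EH(P_\theta,P_{\theta'})\le4\,\mathbb EH(P_\theta,P_*)\le2I.$$

Thus $h\le360I$. Substitute this into (5), average over the private randomness, and combine with (4):

$$q\le248\,(2z+2880I+7\kappa/4)\le\varepsilon/2+10^6(z+I).\qquad∎$$

### C.3 Completing the proofs

If $T\ge n$, the algorithm succeeds whenever any campaign could. Assume $T<n$.

In the plan system, $W\le4\ell B^w$. In the molecule system, $s+1\le3D^{1/a}$ gives $W\le3D(3B)^a$, and every $B$-experiment campaign is a $(B,D,1)$-campaign. With $C=4\cdot10^{10}$, both theorems therefore have

$$T\ge10^{10}\,W(1+\Gamma_T)/\varepsilon^2.$$

The number of phases $L=\lfloor T\lambda/2\rfloor$ is then at least $4\cdot10^6(1+\Gamma_T)/\varepsilon$. Together they use at most $T$ experiments.

**Success probability.** Let $\Delta$ be the probability that the benchmark succeeds while the ideal algorithm fails. On this event every phase is started. For each phase $t$, Lemma C.2 gives

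$$\Delta\le\varepsilon/2+10^6\,\mathbb E[z_t+I_t],$$

where $z_t=I_t=0$ if the phase is not started.

At most one phase succeeds, so $\sum_t\mathbb Ez_t\le1$. The sampler and the simulations can be driven by random seeds independent of $(\theta,f)$. Given these seeds, the algorithm is a deterministic campaign with at most $T$ experiments. The chain rule therefore gives $\sum_t\mathbb EI_t\le\Gamma_T$. Averaging over the phases yields $\Delta\le3\varepsilon/4$.

**Time and estimation errors.** Since $T<n$, each of $W$, $1/\varepsilon$, $1/\lambda_0$ and $L$ is at most $n$. The profit of a stopped routine lies in $[-1/\eta,1]$. By Hoeffding's inequality, $O(\eta^{-4}\log(1/\delta))$ simulations estimate its mean to within $\eta$, except with probability $\delta$.

Each solver thus makes $n^{O(1)}\log(1/\delta)$ recursive calls. The recursion depth $d$ is $O(\ell)$ or $O(as)$, and is polynomially bounded in $n$. Taking $\delta=n^{-C'd}$ gives a total time of $(C'n^{O(1)})^{d}$.

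For a sufficiently large constant $C'$, a union bound shows that with probability at least $1-\varepsilon/4$, no estimate or batch needs replacement. This includes the estimates made inside simulations. On that event the implemented and ideal algorithms agree. The total loss in success probability is at most $\varepsilon$, and the running time is $n^{O(d)}$. ∎

## D Proofs of the lower bounds

### D.1 Proof of Theorem 3.1

We use an extension of Feige (1998) stated by Ezra et al. (2023, Proposition 3.2). For fixed $0<\xi<1/e$ and $M_0>1$, given a set system and an integer $k$, it is NP-hard to distinguish the following cases.

- **Yes:** some $k$ sets cover the universe.
- **No:** for every $t\le M_0k$, any $t$ sets cover a fraction at most $1-e^{-t/k}+\xi$.

Put $h=\ell-3$, $\xi=(h+2)^{-2}$ and $M_0=\ln(1/\xi)$. The No bound then holds for every $t$.

**A weighted tree.** Build a complete tree of height $h$, in which the children of each internal node are labelled by the sets. A *scenario* assigns an independent uniform element of the universe to each internal node. A leaf is *alive* if, at every edge above it, the child's set contains the parent's element. For a subtree $X$ containing the root, let $y(X)$ be the probability that $X$ contains an alive leaf of the complete tree.

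For a node $v\in X$ of height $j$, define

$$W_v=\frac5{(j+2)^2}+\frac{j}{(j+2)k}\sum_{v'\in X\text{ child of }v}W_{v'}.$$

Expanding this recursion gives $W_{\rm root}=\sum_{v\in X}\omega_v$, with positive inverse-polynomial weights $\omega_v$ which do not depend on $X$.

In the Yes case, keep $k$ covering children at every kept internal node. Every scenario then has an alive leaf in the subtree. Induction gives $W_v\le5/(j+2)$, because $\frac1{j+2}+\frac j{j+1}\le1$.

In the No case, every subtree has $y(X)\le\sum_{v\in X}\omega_v$. To see this, define $y_v$ in the same way for the part of $X$ below $v$, ignoring the conditions above $v$. At a leaf, $y_v=1\le W_v$. At an internal node, the events defining the children's values are independent of the element at $v$. Put $\sigma=\frac1k\sum_{v'}y_{v'}$, summing over the children in $X$. Jensen's inequality gives $y_v\le1-e^{-\sigma}+\xi$. For $0<x<1$,

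$$1-e^{-\sigma}-(1-x)\sigma\le x+(1-x)\ln(1-x)\le x^2.$$

Taking $x=2/(j+2)$ proves $y_v\le W_v$ by induction.

**The reaction graph.** Sample $M\ge4$ scenarios. For a polynomially large $M$, with probability at least $0.99$, every subtree covers a fraction at most $y(X)+0.01$ of them. This follows from Hoeffding's inequality and a union bound. Choose a polynomially large $K\ge2M(h+2)$ with $K\omega_v\ge1$ for all $v$, and put $B=\lceil600K/(h+2)\rceil$. Create the following molecules and reactions.

- Each tree node $v$ is a molecule. It is made from its parent, or from the inventory for the root, by $B$ alternative reactions of probability $1/(K\omega_v)$.
- Each sampled scenario is a molecule, made with probability one from any of its alive leaves.
- Each scenario molecule has one reaction to the target, of probability $4/M$.

This graph is linear and acyclic, has depth at most $\ell$, and has polynomial size.

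In the Yes case, make the covering subtree, then make every scenario molecule and try its final reaction. With an unlimited supply of alternatives, this takes at most $5K/(h+2)+2M\le6K/(h+2)$ experiments in expectation. It therefore finishes within $B$ experiments with probability at least $0.99$, and in that case the actual supply suffices. Hence $\mathrm{OPT}(B,\ell,1)\ge0.99-e^{-4}>0.9$.

In the No case, consider any campaign with $T$ experiments. A new try at $v$ succeeds with probability $1/(K\omega_v)$, so the expected total weight of the nodes made is at most $T/K$. The expected number of scenario molecules made is at most $M(T/K+0.01)$. The success probability is therefore at most $4(T/K+0.01)$. For $T\le10^{-5}\ell B\le K/100$, this is at most $0.08$.

Simulating a matching planner distinguishes success probability at least $0.1$ from success probability at most $0.08$. Such a planner would therefore place NP in BPP. ∎

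### D.2 Proof of Theorem 3.3

Take

$$\gamma=w^{-2},\qquad \alpha_0=(w-1)/2,\qquad \alpha_1=\gamma(w/2-1/4).$$

These satisfy the conditions of Conjecture 3.2. Put $k=N^\gamma$, $B=\lceil2k\rceil+w$ and $T=\lfloor B^{w/4-2}\rfloor$.

Given a hypergraph, create one molecule for each vertex. It is made from the inventory by a single reaction of probability $k^{-1/2}$. For each hyperedge, add a chain of $w-1$ two-reactant reactions which combine its vertices into the target. These reactions have probability one and use private intermediates.

**Planted case.** With probability $1-o(1)$, the set $Z$ has at most $2k$ vertices, of which at least $\sqrt k/2$ are feasible. Given these vertices, the number of hyperedges among them is binomial with mean

$$\Omega\big(k^{w/2}\,k^{-(w/2-1/4)}\big)=\Omega(k^{1/4}).$$

Such a hyperedge therefore exists with probability $1-o(1)$. When $|Z|\le2k$, trying all of $Z$ and then one available chain is a $(B,2w-1,w)$-campaign. By Markov's inequality, $\mathrm{OPT}(B,2w-1,w)\ge0.9$ with probability $1-o(1)$ over the hypergraph.

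**Null case.** Put $t=w/2+2$, so that $T^t=O(N^{1/8})$. For a fixed set of $T$ vertices, the expected number of hyperedges meeting it in at least $t$ vertices is at most

$$T^tN^{w-t-\alpha_0}=T^tN^{-3/2}\le N^{-5/4}$$

for large $N$. The probability that there are at least $T$ of them is at most $N^{-5T/4}$. There are at most $N^T$ such vertex sets. With probability $1-o(1)$, each of them therefore has fewer than $T$ such hyperedges.

Fix a hypergraph with this property, and any campaign with $T$ experiments. Call a hyperedge *active* once $t$ of its vertex reactions have been tried. Fewer than $T$ hyperedges ever become active. When one does, its other $w-t$ vertex reactions are untried, and all of them are feasible with conditional probability $k^{-(w-t)/2}=k^{1-w/4}$. Success requires this to happen for some active hyperedge. The success probability is at most $Tk^{1-w/4}=O(1/k)$.

Simulate a matching planner $N$ times with fresh feasibility outcomes, and report "planted" if it succeeds in at least $N/20$ runs. This polynomial-time test has error $o(1)$, contradicting Conjecture 3.2. ∎
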